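\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\Large Exact Filter Banks for the Mel-Spectrogram:\\[1mm] Which Windows Allow Them?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract:
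Learnable audio front ends replace the mel-spectrogram by a filter bank whose squared outputs are averaged in time. D\"orfler, Grill, Bammer and Flexer gave an equation under which this replacement is exact, and solved it with Gaussians. We determine, on the real line, all real analysis windows for which exact replacement is possible with arbitrarily wide frequency bands, as the full mel scale requires. There are three families: Gaussians, exponentially tilted hyperbolic secants, and Gumbel functions. The window is only assumed to be square integrable, and the shape of the band may change from channel to channel. For each of these windows we find, in closed form, all exact bands together with their filters and averaging windows. We also show that a single exact channel already excludes every compactly supported window and every compactly supported mel filter. More generally, super-exponential decay of order greater than one, in the mel filter or the averaging window, forces the whole channel to be Gaussian.

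\section{Introduction}
The usual input to a convolutional network for audio is the mel-spectrogram, in which a spectrogram is averaged over frequency bands that widen with their center frequency. Learnable front ends such as~\cite{leaf} proceed differently. They filter the signal, take the squared modulus and average over \emph{time}. Whether the second architecture contains the first is therefore a basic question in comparing trained with designed features.

And\'en and Mallat~\cite{anma14} argued that the two agree approximately. D\"orfler, Grill, Bammer and Flexer~\cite{dgbf} bounded the difference by means of spreading functions. They obtained a functional equation that guarantees equality and observed that suitably scaled Gaussians satisfy it. For Hann windows and triangular mel filters they computed approximate solutions. The equation has remained unsolved in general: Haider et al.~\cite[Section~IV]{isac} note that the averaging kernel is not known explicitly, and point to the Gaussian example. The related question of when an STFT multiplier is a time-invariant filter is treated in~\cite{bbcfs}.

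In this contribution we solve the equation for a filter bank that covers the whole mel scale. The findings are the following.
\begin{itemize}
\item A real window admits exact channels of arbitrarily large bandwidth if and only if it is a Gaussian, a tilted hyperbolic secant or a Gumbel function.
\item Each of these windows has, up to shifts, precisely one exact channel of each bandwidth, and this channel is explicit.
\item Hann windows and triangular mel filters each rule out exactness on their own, however the other ingredients are chosen or trained.
\end{itemize}
The identities showing that the two non-Gaussian families work are classical in other contexts, see Remark~\ref{rem:credit}. The main work lies in proving that there is no fourth family.

Section~\ref{sec:tf} fixes the notation and states our questions. Section~\ref{sec:main} contains the results and the explicit filters, and Section~\ref{sec:disc} discusses their scope. The longer proofs are given in two appendices.

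\section{Time-frequency concepts}\label{sec:tf}
We write $\hat f(\omega)=\cF f(\omega)=\int f(t)e^{-2\pi i\omega t}dt$, $T_xf(t)=f(t-x)$ and $M_\omega f(t)=e^{2\pi i\omega t}f(t)$. The norm of $L^2(\R)$ is $\|\cdot\|$, and $\propto$ means equality up to a constant factor. The short-time Fourier transform (STFT) and the ambiguity function are
\[
\cV_gf(b,\omega)=\langle f,M_\omega T_bg\rangle,\qquad
A_g(x,\xi)=\int g(t+\tfrac x2)\overline{g(t-\tfrac x2)}e^{-2\pi it\xi}dt .
\]
A \emph{channel} $(g,\Lambda,h,\varpi)$ consists of a window $g$ and a filter $h$, both unit vectors in $L^2(\R)$, and of a mel filter $\Lambda$ and an averaging window $\varpi$, both probability densities. We compare
\[
\operatorname{MS}(f)(b)=\int|\cV_gf(b,\omega)|^2\Lambda(\omega)\,d\omega,\qquad
\operatorname{FB}(f)(b)=\int|\langle f,T_uh\rangle|^2\varpi(u-b)\,du .
\]
Here $u\mapsto\langle f,T_uh\rangle$ is the convolution of $f$ with $\overline{h(-\cdot)}$.

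\begin{definition}
A channel is \emph{exact} if $\operatorname{MS}(f)=\operatorname{FB}(f)$ for all $f\in L^2(\R)$.
\end{definition}

Throughout, we abbreviate
\[
G=\hat g,\quad H=\hat h,\quad B=|g|^2,\quad p=|h|^2,\quad \lambda=\cF^{-1}\Lambda,\quad \mu=\cF\varpi .
\]
Both features are quadratic forms of trace class operators, and it suffices to compare them at $b=0$. Comparing traces shows that our normalizations lose no generality. Comparing kernels in time, kernels in frequency, or spreading functions shows that exactness is equivalent to each of the following almost everywhere identities:
\begin{align}
g(s)\overline{g(t)}\,\lambda(s-t)&=\int h(s-u)\overline{h(t-u)}\,\varpi(u)\,du,\label{eq:K}\\
H(\omega)\overline{H(\eta)}\,\mu(\omega-\eta)&=\int G(\omega-\nu)\overline{G(\eta-\nu)}\,\Lambda(\nu)\,d\nu,\label{eq:Khat}\\
\lambda(x)A_g(x,\xi)&=\mu(\xi)A_h(x,\xi).\label{eq:A}
\end{align}
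Equation~\eqref{eq:A} is the condition of~\cite{dgbf}. On the two axes it reads
\begin{equation}\label{eq:marg}
B=\varpi*p,\qquad |H|^2=\Lambda*|G|^2 .
\end{equation}
Exactness is preserved by affine changes of the time variable, and by the \emph{shifts} $(g,T_\nu\Lambda,M_\nu T_xh,T_{-x}\varpi)$, which move the band to any center frequency. By~\eqref{eq:K} and~\eqref{eq:Khat} it is also preserved on passing to the \emph{dual channel} $(H,\varpi(-\cdot),G,\Lambda)$.

\begin{definition}
A \emph{band} is a bounded probability density $\Lambda$ of finite variance such that $\Lambda^{-1/2}:\R\to(0,\infty]$ is convex. Its \emph{bandwidth} is the equivalent rectangular width $1/\|\Lambda\|_\infty$.
\end{definition}
Every log-concave density is a band. This covers symmetric and asymmetric triangles, rectangles, raised cosines and Gaussians. The gammatone responses $(1+\omega^2)^{-n}$, $n\ge2$, are bands as well.

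\subsection{Questions}\label{sec:q}
All channels of a mel-spectrogram share one window $g$, while their bandwidths grow without bound along the frequency axis. We therefore ask:
\begin{enumerate}
\item[(i)] Which windows admit exact channels of arbitrarily large bandwidth, and with which filters?
\item[(ii)] Can the windows or mel filters used in practice occur in even one exact channel?
\end{enumerate}

\section{The mel-spectrogram and exact filters}\label{sec:main}
The following theorem answers the first question.

\begin{theorem}\label{th:main}
For a real-valued window $g\in L^2(\R)$ the following are equivalent.
\begin{enumerate}
\item[(a)] There are exact channels $(g,\Lambda,h,\varpi)$ with bands $\Lambda$ of arbitrarily large bandwidth.
\item[(b)] There are such channels for every bandwidth in $(0,\infty)$.
\item[(c)] Up to a constant factor and a substitution $t\mapsto kt+t_0$, $k\neq0$, the window is
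\[
e^{-\pi t^2},\qquad e^{ct}\sech(\pi t)\ \ (|c|<\pi),\qquad\text{or}\qquad \exp(at-e^t)\ \ (a>0).
\]
\end{enumerate}
For the windows in (c), the exact channels in which $\Lambda$ has finite variance are, up to shifts and constant factors, precisely those of Table~\ref{tab}.
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{c|ccc}
 & Gaussian, $\kappa>1$ & Hyperbolic secant, $\kappa>1$ & Gumbel, $\gamma>0$\\ \hline
$g(t)$ & $e^{-\pi t^2}$ & $e^{ct}\sech(\pi t)$ & $\exp(at-e^t)$\\
$h(t)$ & $e^{-\pi\kappa t^2}$ & $e^{ct}\sech(\pi\kappa t)$ & $\exp((a+\gamma)t-e^t)$\\
$\Lambda(\omega)$ & $e^{-2\pi\omega^2/(\kappa-1)}$ & $\dfrac1{\cosh(2\pi\omega/\kappa)+\cos(\pi/\kappa)}$ & $|\Gamma(\gamma+2\pi i\omega)|^2$\\
$\varpi(t)$ & $e^{-2\pi\kappa t^2/(\kappa-1)}$ & $\dfrac{e^{2ct}}{\cosh(2\pi t)+\cos(\pi/\kappa)}$ & $e^{2at}(1-e^t)^{2\gamma-1}\mathbf 1_{t<0}$
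\end{tabular}
\caption{The exact mel filter banks. The first column is the example of~\cite{dgbf}.}\label{tab}
\end{table}

The table is verified in Section~\ref{sec:ex}, and the converse is proved in Appendix~\ref{app:B}. The idea is that a wide band forces a short filter, so that~\eqref{eq:Khat} can be expanded to second order in the length of the filter. The obstacle is that a wide band may have steep edges, where no expansion is valid and which might dominate the error. For a real window, an energy identity shows that such edges are negligible. The expansion then gives a Riccati equation for $g'/g$, and a comparison of variances selects the three families among its solutions.

For the second question, neither a real window nor a condition on the shape of $\Lambda$ is needed.

\begin{theorem}\label{th:single}
Let $(g,\Lambda,h,\varpi)$ be any exact channel.
\begin{enumerate}
\item[(i)] The functions $g$ and $\hat h$ are continuous and have no zeros.
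\item[(ii)] If $\int e^{|y|^q}\Lambda(y)\,dy$ or $\int e^{|y|^q}\varpi(y)\,dy$ is finite for some $q>1$, then $g$ and $h$ are exponentials of complex quadratic polynomials, and $\Lambda$ and $\varpi$ are Gaussian densities.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:A}. The second column of Table~\ref{tab} shows that (ii) fails for $q=1$.

\begin{corollary}\label{cor}
A channel is not exact if any one of $g$, $\Lambda$, $\hat h$, $\varpi$ has compact support.
\end{corollary}

\subsection{Computation and examples of exact filters}\label{sec:ex}
We check that the channels in Table~\ref{tab} are exact. For the first column, $A_h\propto e^{-\pi\kappa x^2/2}e^{-\pi\xi^2/(2\kappa)}$, so~\eqref{eq:A} holds with $\lambda(x)=e^{-\pi(\kappa-1)x^2/2}$ and $\mu(\xi)=e^{-\pi(1-1/\kappa)\xi^2/2}$.

In the second column the parameter $c$ multiplies both sides of~\eqref{eq:K} by $e^{c(s+t)}$, so let $c=0$. From
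\[
\sech(\pi s)\sech(\pi t)=\frac{\pi}{\sinh\pi(s-t)}\int_t^s\sech^2(\pi y)\,dy
\]
and $\cF(\sech^2\pi\cdot)(\xi)=2\xi/\sinh\pi\xi$ we obtain
\[
A_h(x,\xi)=\frac{\pi\sin(\pi x\xi)}{\sinh(\pi\kappa x)\sinh(\pi\xi/\kappa)} .
\]
The numerator does not depend on $\kappa$. Hence~\eqref{eq:A} holds with $\mu(\xi)=\kappa\sinh(\pi\xi/\kappa)/\sinh\pi\xi$ and $\lambda(x)=\mu(\kappa x)$. The entries for $\varpi$ and $\Lambda$ follow because $\sinh(\theta\xi)/\sinh(\pi\xi)$ is the Fourier transform of $\sin\theta/(\cosh2\pi t+\cos\theta)$ for $0<\theta<\pi$.

For the third column put $z=e^s+e^t$ and substitute $v=e^{-u}$. The right-hand side of~\eqref{eq:K} becomes a multiple of
\[
e^{(a+\gamma)(s+t)}\int_1^\infty(v-1)^{2\gamma-1}e^{-zv}dv
=\Gamma(2\gamma)\,e^{a(s+t)-z}\Big(2\cosh\frac{s-t}2\Big)^{-2\gamma}.
\]
Thus $\lambda(x)=\cosh^{-2\gamma}(x/2)$, and Euler's beta integral gives $\Lambda$.

In all three cases $\Lambda$ decays at least exponentially and $1/\Lambda=\sum a_j\omega^{2j}$ with $a_j\ge0$; in the third case this follows from the product formula for $\Gamma$. So $\Lambda^{-1/2}$ is the $\ell^2$-norm of the nonnegative convex functions $\sqrt{a_j}|\omega|^j$, and $\Lambda$ is a band. As $\kappa$ or $\gamma$ runs through its range, $\lambda(x)$ decreases strictly and continuously from $1$ to $0$ for each $x\ne0$. Hence $\|\Lambda\|_\infty=\int\lambda$ takes each positive value exactly once. This proves (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is trivial.

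\begin{example}
Take the hyperbolic secant with $c=0$, and let $\kappa$ be proportional to the center frequency. The filters are then dilates of one modulated hyperbolic secant, so the mel-spectrogram \emph{equals} a time-averaged squared wavelet transform. For the Gumbel window the averaging uses only past filter outputs, and for $\gamma=1/2$ it is a one-pole low-pass filter.
\end{example}

\begin{remark}\label{rem:credit}
The product formula for $\sech$ underlies Kato's rank one commutator~\cite{kato}, and the kinship of hyperbolic secants with Gaussians is known in Gabor analysis~\cite{jast}. The Fourier dual of the Gumbel identity is Barnes' first lemma~\cite{barnes}.

More generally, \eqref{eq:K} has the form of the star--triangle relation of statistical mechanics. For a parameter $\mathsf b>0$, the Faddeev--Volkov weights $W_\theta$, $0<\theta<\pi$, are positive, even and exponentially decaying. By~\cite[(12), (14)]{bms} they satisfy $\widehat{W_\theta}=W_{\pi-\theta}$ and, for $\theta<\pi/2$,
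\[
W_\theta(s)W_\theta(t)W_{\pi-2\theta}(s-t)=\int W_{\pi-\theta}(s-u)W_{\pi-\theta}(t-u)W_{2\theta}(u)\,du .
\]
So $(W_\theta,W_{2\theta},W_{\pi-\theta},W_{2\theta})$ is exact after normalization. The choice $\theta=\pi\mathsf b^2/(1+\mathsf b^2)$, $\mathsf b<1$, gives the second column with $c=0$, up to dilation.
\end{remark}

\begin{remark}\label{rem:sharp}
Neither the large bandwidths nor the reality of $g$ can be dropped from Theorem~\ref{th:main}. For $\theta=2\pi\mathsf b^2/(1+\mathsf b^2)$ and $\mathsf b^2<1/3$, the previous remark gives an exact channel for the window $1/(\cosh2\pi\mathsf bt+\cos\pi\mathsf b^2)$, which is not on our list. The duals of the Gumbel channels with $a+\gamma=1$ all have the complex window $\Gamma(1-2\pi it)$, and their bands become arbitrarily wide as $a\to0$.
\end{remark}

\section{Discussion and perspectives}\label{sec:disc}
We return to the questions of Section~\ref{sec:q}. Among real windows, precisely three families allow frequency averaging to be exchanged for time averaging along the whole mel scale. For them nothing is left to train, since the bandwidth determines the channel up to shifts. Table~\ref{tab} also shows that different bandwidths need different averaging windows, which supports the channel-dependent averaging of~\cite{dgbf}. With a Hann window or a triangular mel filter, on the other hand, no filter and no averaging window reproduce even one channel.

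These results concern continuous time and frequency and nonnegative averaging windows. They make no claim about classification accuracy. For each real window outside the three families, Theorem~\ref{th:main} gives a bandwidth above which no band is exact, but the proof does not compute it. We have also not classified all individual exact channels. By Remark~\ref{rem:credit}, such a classification would have to include the Faddeev--Volkov weights.

\appendix
\section{Proof of Theorem~\ref{th:single}}\label{app:A}
We first express exactness by an isometry.

\begin{lemma}\label{lem:X}
In an exact channel, $g$ is continuous and has no zeros. There is a linear isometry $I:L^2(\Lambda)\to L^2(\varpi)$ such that the unit vectors $X_t=I(e^{2\pi it\,\cdot})$ satisfy
\begin{equation}\label{eq:X}
h(t-\cdot)=g(t)X_t\quad\text{in $L^2(\varpi)$, for almost every $t$.}
\end{equation}
\end{lemma}
\begin{proof}
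Exactness says that, for every $f\in L^2(\R)$, the vectors $\int\overline{f(t)}g(t)e^{2\pi it\,\cdot}dt\in L^2(\Lambda)$ and $\int\overline{f(t)}h(t-\cdot)\,dt\in L^2(\varpi)$ have the same norm. This defines an isometry $I$ on the closure of the first family, and $I(g(t)e^{2\pi it\,\cdot})=h(t-\cdot)$ for all $t$ outside a null set.

Let $w(t)$ be the $\varpi$-measure of $\{u:h(t-u)\ne0\}$. As the convolution of an integrable and a bounded function, $w$ is continuous. Outside the null set, $g(t)\neq0$ if and only if $w(t)>0$. If $w$ had a zero, there would be a convergent sequence $t_j$ outside the null set with $0<w(t_j)\to0$. The unit vectors $X_{t_j}$ would converge in $L^2(\varpi)$ while the measures of their supports tend to zero, which is impossible. So $w>0$ everywhere and $g\ne0$ almost everywhere. In particular $I$ is defined on all of $L^2(\Lambda)$.

The functions $\varphi\in L^2(\varpi)$ with $\varphi\varpi\in L^2(\R)$ are dense, and for them
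\begin{equation}\label{eq:conv}
g(t)\langle X_t,\varphi\rangle_{L^2(\varpi)}=\big(h*(\overline\varphi\varpi)\big)(t).
\end{equation}
The right-hand side is continuous, and near any given point we can arrange $\langle X_t,\varphi\rangle\ne0$. So $g$ has a continuous representative. Finally $|g|^2\ge\varpi*\min(p,1)$, which is continuous and positive.
\end{proof}

Together with duality this proves (i). It also shows that~\eqref{eq:K} and~\eqref{eq:Khat} hold whenever both variables avoid one fixed null set.

For (ii), duality allows us to assume that the condition holds for $\Lambda$. Then $X_z$ is an entire, nowhere vanishing function of $z$ with values in $L^2(\varpi)$, of norm at most $C\exp(C|z|^{q'})$, where $1/q+1/q'=1$. By its power series, $\sup_{|z|\le n}|X_z(\cdot)|$ has norm at most $C\exp(Cn^{q'})$. Sum these bounds with weights $\exp(-n^{q'+1})$. We obtain a set $U$ of full $\varpi$-measure such that $z\mapsto X_z(u)$ is entire of order at most $q'+1$ for $u\in U$. By~\eqref{eq:X} we may assume that $h$ is continuous and that $h(t-u)=g(t)X_t(u)$ for all $t\in\R$ and $u\in U$. Consequently, for real $y$,
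\begin{equation}\label{eq:cocycle}
g(t+y)X_{t+y}(u+y)=g(t)X_t(u),\qquad u\in U_y:=U\cap(U-y).
\end{equation}
The $\varpi$-measures of $U_y$ and $U_y+y$ tend to $1$ as $y\to0$. For small $y$, therefore, $R_y=g(\cdot+y)/g$ extends to a meromorphic function of order at most $q'+1$. If $z$ ranges over a compact set, the $X_z$ form a compact set of nonzero vectors. So, for $y$ small enough, $X_z$ does not vanish identically on $U_y$, nor $X_{z+y}$ on $U_y+y$. By~\eqref{eq:cocycle}, $R_y$ then has no zeros or poles in that compact set.

The formula $R_y(z)=\prod_{j=0}^{n-1}R_{y/n}(z+jy/n)$ now shows that every $R_y$ is entire, zero-free and of order at most $q'+1$. By Hadamard's theorem, all differences of a continuous logarithm of $g$ are polynomials of bounded degree. A distributional derivative of sufficiently high order of $\log g$ is thus translation invariant, and $g=e^{P}$ with a polynomial $P$.

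Since $g\in L^2$, the density $B$ has a Gaussian moment, meaning $\int e^{\delta t^2}B<\infty$ for some $\delta>0$. By~\eqref{eq:marg} and Fubini's theorem, so do $\varpi$ and $p$. The argument above therefore applies to the dual channel. It shows that $H$ is the exponential of a polynomial and that $|G|^2$ has a Gaussian moment. The Gaussian moments of $|G|^2$ and $p$ make $g$ and $H$ entire of order at most two, so both polynomials are quadratic. By~\eqref{eq:marg}, $\Lambda$ and $\varpi$ are Gaussian. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:B}
It remains to prove (a)$\Rightarrow$(c) and the completeness of Table~\ref{tab}. By Lemma~\ref{lem:X} we may assume $g>0$. We write $W^{1,2}$ for the Sobolev space and $\Delta_\nu f=f(\cdot+\nu)-f$.

\subsection{Regularity}
\begin{lemma}\label{lem:reg}
If $g>0$ and $\Lambda$ has finite variance in an exact channel, then $g,h\in W^{1,2}(\R)$ and $g\in C^1(\R)$.
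\end{lemma}
\begin{proof}
The curve $X_t$ is $C^1$, and the norm of $X_t'$ is a constant $\sigma$. For $\varpi$-almost every $u$ we may take $t\mapsto X_t(u)$ locally in $W^{1,2}$. As before, $h$ is continuous, and $h(t-u)=g(t)X_t(u)$ and~\eqref{eq:cocycle} hold for all $t$.

Fix $t_0$. Since $w(t_0)>0$, there are $c>0$ and a bounded set $E$ of positive measure such that $\varpi(u)\ge c$ and $|h(t-u)|\ge c$ for $u\in E$ and $t$ near $t_0$. Choose a small $\delta$ with $|E\cap(E-y)|\ge\frac34|E|$ for $|y|\le\delta$. On this intersection,
\[
\log g(t+y)-\log g(t)=\log|X_t(u)|-\log|X_{t+y}(u+y)| .
\]
Average over $u$, and then over $y\in[0,\delta]$. Near $t_0$, the function $\log g$ differs from its $C^1$ moving average by a $W^{1,2}$ function. Hence $g$ and $h$ are locally in $W^{1,2}$. With $\phi=g'/g$, differentiating~\eqref{eq:X} gives
\begin{equation}\label{eq:fisher}
\iint|h'(v)-\phi(v+u)h(v)|^2\varpi(u)\,du\,dv=\sigma^2 .
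\end{equation}

Keep $E$ and $\delta$ fixed. For $J=[v_0,v_0+\delta]$ let $c_J$ be a median of $\phi$ on $v_0+E$. If $v\in J$, each of the sets $\{\phi\ge c_J\}$ and $\{\phi\le c_J\}$ fills at least a quarter of $v+E$. The convex function $y\mapsto|h'(v)-yh(v)|$ is at least its value at $c_J$ on one side of $c_J$. So $\int_J|h'-c_Jh|^2$ is at most $4/(c|E|)$ times the part of~\eqref{eq:fisher} with $v\in J$. Since $c_J$ is real, every $\zeta\in C^1_c(J)$ satisfies
\[
\|(\zeta h)'\|\le\|(\zeta h)'-c_J\zeta h\|\le\|\zeta(h'-c_Jh)\|+\|\zeta'h\| .
\]
Summing squares over a periodic partition of unity gives $h\in W^{1,2}(\R)$. Then $g\in W^{1,2}(\R)$ by~\eqref{eq:marg}, and $g\in C^1$ by~\eqref{eq:conv}.
\end{proof}

Put $C_\xi(\nu)=G(\nu+\frac\xi2)\overline{G(\nu-\frac\xi2)}$. Since $g$ is real, $C_\xi$ is \emph{even}. Moreover $\int(1+\nu^2)|C_\xi|<\infty$, $\int C_\xi=\hat B(\xi)$ and $\cF^{-1}C_\xi=A_g(\cdot,\xi)$. Equation~\eqref{eq:Khat} becomes
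\begin{equation}\label{eq:C}
\mu(\xi)H(\omega+\tfrac\xi2)\overline{H(\omega-\tfrac\xi2)}=(\Lambda*C_\xi)(\omega).
\end{equation}

\subsection{Wide bands force a differential equation}
\begin{proposition}\label{prop:ode}
If (a) holds, there are real constants $c_0,c_1,c_2$ such that, as distributions,
\begin{equation}\label{eq:ode}
g'^{\,2}=c_0B+c_1B'+c_2B''.
\end{equation}
\end{proposition}
\begin{proof}
Take a sequence of exact channels with window $g$ and bands satisfying $\|\Lambda\|_\infty\to0$. We suppress the index, and $O$ and $o$ refer to this sequence. Constants may depend on $g$ and on fixed shifts. An identity between functions up to $o(\eps)$ is meant in $L^2(\R)$. We often use that the average of $\|\Delta_\nu^j\hat f\|^2$ over $\nu$ in a fixed interval around $0$ is comparable to $\|\min(|t|^j,1)f\|^2$.

\medskip\noindent\emph{Step 1: the small parameter.}
The function $\rho=\sqrt\Lambda$ is unimodal. We take it upper semicontinuous and, after a shift, maximal at $0$. Let $V(\omega)$ be its variation on $[\omega,\omega+1]$, and set
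\[
\eps=\|V\|,\qquad r=\rho*\mathbf 1_{[-1/2,1/2]} .
\]
Then $0<\eps\le2\rho(0)\to0$ and $V(\omega)\le\int_{\omega-1}^{\omega+1}V\le2\eps$. It follows that
\begin{equation}\label{eq:basic}
\|r'\|\le\eps,\quad\|\rho-r\|\le\eps,\quad\|\rho-r\|_\infty\le2\eps,\quad\|\Delta_\nu\rho\|\le(1+|\nu|)\eps .
\end{equation}
Summing $\lfloor1/\nu\rfloor$ consecutive squared increments also gives
\begin{equation}\label{eq:small}
\|\Delta_\nu\rho\|^2\le2\nu\eps^2\qquad(0<\nu\le1).
\end{equation}
We claim that eventually
\begin{equation}\label{eq:lower}
\eps\le9\|r'\| .
\end{equation}
If both $\rho(\pm2)<\rho(0)/2$, convexity gives $\rho(0)/\rho(\omega)\ge1+|\omega|/2$ for $|\omega|\ge2$. Then $1=\|\rho\|^2\le6\rho(0)^2$, which eventually fails. So assume, say, $\rho(2)\ge\rho(0)/2$. Convexity of $1/\rho$ now gives $\rho(0)-\rho(1)\le4|\Delta_1\rho|$ on $[0,1]$, hence $\rho(0)-\rho(1)\le4\|\Delta_1\rho\|=4\|r'\|$. Since $V\le|\Delta_1\rho|+2(\rho(0)-\rho(1))\mathbf 1_{[-1,0]}$, the claim follows.

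For a fixed \emph{weight} $m\ge0$ with $\int(1+\nu^2)m<\infty$, define
\begin{equation}\label{eq:d}
d_m(\omega)^2=\int|\rho(\omega+\nu)-r(\omega)|^2m(\nu)\,d\nu,\quad\text{so that}\quad\|d_m\|^2\le\eps^2\int(2+|\nu|)^2m .
\end{equation}
Let $G_\alpha=G(\alpha-\cdot)$. In Steps 2, 5 and 6, $d$ denotes $d_m$ for $m=\sum_\alpha|G_\alpha|^2$, summed over the finitely many shifts $\alpha$ in use.

\medskip\noindent\emph{Step 2: the filter is short.}
With $\Psi_\alpha=\rho(\omega+\cdot)G_\alpha$, equation~\eqref{eq:Khat} reads, for almost every $\omega$,
\begin{equation}\label{eq:gram}
\mu(\alpha-\beta)H(\omega+\alpha)\overline{H(\omega+\beta)}=\langle\Psi_\alpha,\Psi_\beta\rangle .
\end{equation}
We have $\|\Psi_\alpha-r(\omega)G_\alpha\|\le d(\omega)$ and $\langle G_\alpha,G_\beta\rangle=\hat B(\alpha-\beta)$. Put $\theta=H/|H|$. Normalizing the vectors in~\eqref{eq:gram} gives
\[
\big||H(\omega+\alpha)|-r\big|\le d,\qquad
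r\,\big|\mu(\alpha-\beta)\theta(\omega+\alpha)\overline{\theta(\omega+\beta)}-\hat B(\alpha-\beta)\big|\le4d,
\]
with $r$ and $d$ evaluated at $\omega$. Fix $\xi_0>0$ such that $|\hat B|\ge\frac12$ on $[-\xi_0,\xi_0]$. As $\hat B=\mu\hat p$, also $|\mu|\ge\frac12$ there, and hence
\begin{equation}\label{eq:ptw}
|H(\omega+\alpha)-\hat p(\alpha-\beta)H(\omega+\beta)|\le10\,d(\omega)\qquad(|\alpha-\beta|\le\xi_0).
\end{equation}
Taking $L^2$-norms gives $1-|\hat p(\xi)|^2\le C\eps^2$, uniformly for $|\xi|\le\xi_0$. Averaging over $\xi$ yields $\iint\min((t-s)^2,1)p(t)p(s)\,dt\,ds\le C\eps^2$. After a translation of $h$, and the opposite translation of $\varpi$, we therefore have
\begin{equation}\label{eq:short}
\|\min(|t|,1)h\|=O(\eps).
\end{equation}
Locally uniformly in $\xi$, it follows that $\|\Delta_\xi H\|$, $\hat p(\xi)-1$ and $\mu(\xi)-\hat B(\xi)$ are $O(\eps)$, and that $1-\operatorname{Re}\hat p(\xi)=O(\eps^2)$.

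\medskip\noindent\emph{Step 3: an energy identity.}
Call a sequence of locally Lipschitz functions $\chi:\R\to[0,1]$ \emph{admissible} if $\|\chi'r\|=O(\eps)$. Put $\langle\chi\rangle=\int\chi\Lambda$ and
\begin{equation}\label{eq:E}
\cE(\nu)=\int\Delta_\nu\chi\,\Delta_\nu\Lambda
=2\langle\Delta_\nu(\chi\rho),\Delta_\nu\rho\rangle-\int\chi\big(|\Delta_\nu\rho|^2+|\Delta_{-\nu}\rho|^2\big).
\end{equation}
Since $\|(\chi r)'\|=O(\eps)$, \eqref{eq:basic} gives $|\cE(\nu)|\le C(1+\nu^2)\eps^2$. For every even $\psi$ with $\int(1+\nu^2)|\psi|<\infty$, symmetrizing in $\nu$ shows that
\begin{equation}\label{eq:energy}
\int\chi\,(\Lambda*\psi)=\langle\chi\rangle\int\psi-\frac12\int\psi\,\cE .
\end{equation}
For $|\xi|\le\xi_0$, \eqref{eq:C} expresses $|H(\cdot+\frac\xi2)-H(\cdot-\frac\xi2)|^2$ as $\Lambda*\psi$, with the even function
\[
\psi=T_{\xi/2}C_0+T_{-\xi/2}C_0-2\operatorname{Re}\big(C_\xi/\mu(\xi)\big),\qquad\int\psi=2-2\operatorname{Re}\hat p(\xi).
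\]
By dominated convergence, \emph{if $\cE(\nu)=o(\eps^2)$ for each $\nu$}, then
\begin{equation}\label{eq:local}
\int\chi\,|H(\cdot+\tfrac\xi2)-H(\cdot-\tfrac\xi2)|^2\le C\eps^2\langle\chi\rangle+o(\eps^2)\qquad(|\xi|\le\xi_0),
\end{equation}
where $C$ does not depend on $\chi$.

\medskip\noindent\emph{Step 4: steep edges are negligible.}
For $f\ge0$ put $N(f)=\min(f,f^2/r)$, with $N(f)=f$ where $r=0$. We show that every weight satisfies
\begin{equation}\label{eq:edge}
\|N(d_m)\|=o(\eps).
\end{equation}
Note that $N(f_1+f_2)\le4N(f_1)+4N(f_2)$. Split $m$ into a bounded, compactly supported part and a remainder for which the integral in~\eqref{eq:d} is small. This reduces the claim to $m=\mathbf 1_{[-L,L]}$ with $L\geq1$, for which $\|d_m\|_\infty=O(\eps)$.

Fix $\eta>0$ and let $\Omega=\{d_m>\eta r\}$. Outside $\Omega$ we have $N(d_m)\le\eta d_m$. Within distance $L$ of $\Omega$ we have $\rho\le C_\eta\eps$. The function $\min(\rho,C_\eta\eps)$ has total variation at most $2C_\eta\eps$, so $\int_\Omega d_m=O(\eps)$. It is thus enough to prove $\sup_\Omega d_m=o(\eps)$.

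Otherwise, along a subsequence, there are points $\omega_*$ with $r(\omega_*)=O(\eps)$ and $d_m(\omega_*)\ge c\eps$. By~\eqref{eq:basic}, the unimodal functions $\rho(\omega_*+y)/\eps$ are bounded by $C(1+|y|)^{1/2}$. By Helly's theorem a subsequence converges pointwise to a monotone or unimodal function $u$. The lower bound on $d_m(\omega_*)$ shows that $u$ is not almost everywhere constant. We use the standard logarithmic cut-off
\[
\chi(\omega_*+y)=\Big(1-\frac{\log(1+|y|)}{\log R}\Big)_+,\qquad R=\eps^{-1/2}.
\]
It satisfies $\int(1+|y|)\chi'(\omega_*+y)^2dy=2/\log R\to0$. Hence $\chi$ is admissible, $\langle\chi\rangle=O(\eps^2R^2)\to0$, and
\[
|\cE(\nu)|\le\|(\rho+\rho(\cdot+\nu))\Delta_\nu\chi\|\,\|\Delta_\nu\rho\|=o(\eps^2).
\]
So the left-hand side of~\eqref{eq:local} is $o(\eps^2)$. Now $\chi(\omega_*+\cdot)\to1$, and $|H(\omega_*+\cdot)|^2/\eps^2\to u^2*C_0$ almost everywhere by dominated convergence. By Fatou's lemma, $u^2*C_0$ is invariant under small translations. It is therefore a constant $c'$.

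If $u$ is monotone, $\Delta_1(u^2)$ has one sign, and its convolution with the probability density $C_0$ vanishes. So $u$ is constant. Otherwise $u$ is bounded and unimodal, and both limits of $u^2$ at infinity equal $c'$. Then $u^2\ge c'$, and $(u^2-c')*C_0=0$ forces $u^2=c'$ almost everywhere. Both cases are contradictory, which proves~\eqref{eq:edge}.

\medskip\noindent\emph{Step 5: linearization.}
Let $D=d+\eps r$, so that $\|N(D)\|=o(\eps)$. Put $e_\alpha=\overline{\theta(\omega)}H(\omega+\alpha)-r(\omega)$. Iterating~\eqref{eq:ptw} gives, for each fixed $\alpha$,
\begin{equation}\label{eq:ealpha}
|e_\alpha|\le CD,\qquad|\Delta_\alpha\theta|\le C\min(1,D/r).
\end{equation}
Expanding~\eqref{eq:gram} about $r=r(\omega)$, with $\xi=\alpha-\beta$, we find
\[
\mu(\xi)\big(r^2+r(e_\alpha+\overline{e_\beta})\big)=\hat B(\xi)r^2+2r\int(\rho(\omega+\nu)-r)G_\alpha\overline{G_\beta}\,d\nu+O(D^2).
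\]
Take $\alpha=-\beta=\xi/2$, subtract this identity from the one for $(\alpha+\tau,\beta+\tau)$, and divide by $r$. The resulting error is $O(D^2/r)$. It is also $O(D)$, because all remaining terms are. So it is $O(N(D))$. Put $Z=\overline\theta\,\Delta_\tau H$. By~\eqref{eq:ealpha}, $e_{\alpha+\tau}-e_\alpha=Z(\omega+\alpha)+O(N(D))$. For all fixed $\xi$ and $\tau$ we obtain
\begin{equation}\label{eq:lin}
\hat B(\xi)\big(Z(\cdot+\tfrac\xi2)+\overline Z(\cdot-\tfrac\xi2)\big)=2\,C_\xi*\Delta_\tau\rho+o(\eps).
\end{equation}
The inverse Fourier transform of~\eqref{eq:lin}, as a function of $x$, is
\[
\hat B(\xi)e^{-\pi ix\xi}\,\cF^{-1}Z+\hat B(\xi)e^{\pi ix\xi}\,\cF^{-1}\overline Z-2A_g(x,\xi)(e^{-2\pi i\tau x}-1)\,\cF^{-1}\rho=o(\eps).
\]
As functions of $\xi$, the coefficients $\hat Be^{\mp\pi ix\xi}$ and $A_g$ are the Fourier transforms of $g(t\mp\frac x2)^2$ and $g(t+\frac x2)g(t-\frac x2)$. For $x\ne0$ these three functions are linearly independent. Indeed, a linear relation would restrict the continuous function $g(t+x)/g(t)$ to two values. It would then be constant, which is impossible for $g\in L^2$.

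Near any $x_0\neq0$, three values of $\xi$ therefore give a uniformly invertible linear system. Choosing $\tau$ with $\tau x_0\notin\mathbb Z$, we conclude that $\cF^{-1}\rho=o(\eps)$ in $L^2$ of every compact subset of $\R\setminus\{0\}$. Averaging~\eqref{eq:small} over $0<\nu<1/X$ gives $\int_{|x|>X}|\cF^{-1}\rho|^2\le C\eps^2/X$ for $X\ge1$. By~\eqref{eq:basic}, $\int_{|x|<1}x^2|\cF^{-1}\rho|^2\le C\eps^2$. These three facts give $\|\min(x^2,1)\cF^{-1}\rho\|=o(\eps)$. By Plancherel's theorem, locally uniformly in $\nu$,
\begin{equation}\label{eq:smooth}
\rho=r+o(\eps),\qquad\Delta_\nu\rho=\nu r'+o(\eps),\qquad\Delta_\nu r'=o(\eps).
\end{equation}
For $|\xi|\le\xi_0$, equation~\eqref{eq:lin} now reduces to $Z(\cdot+\xi)+\overline Z=2\tau r'+o(\eps)$. Thus
\begin{equation}\label{eq:ReZ}
\operatorname{Re}Z=\tau r'+o(\eps)
\end{equation}
and $\Delta_\xi Z=o(\eps)$. For $|\tau|\le\xi_0$ it follows from~\eqref{eq:ealpha} that $\Delta_\tau^2H=\theta(\cdot+\tau)\Delta_\tau Z+Z\Delta_\tau\theta=o(\eps)$. Averaging over $\tau$, with dominated convergence, improves~\eqref{eq:short} to
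\begin{equation}\label{eq:shorter}
\|\min(t^2,1)h\|=o(\eps).
\end{equation}

\medskip\noindent\emph{Step 6: the second order expansion.}
For admissible $\chi$ put $\vartheta=\int\chi'rr'$. By~\eqref{eq:E} and~\eqref{eq:smooth},
\begin{equation}\label{eq:Equad}
\cE(\nu)=2\nu^2\langle(\chi r)',r'\rangle-2\nu^2\int\chi r'^2+o(\eps^2)=2\nu^2\vartheta+o(\eps^2).
\end{equation}
Let $k=\cF^{-1}(\chi H)$. We have $|H|\le r+d$ and $r\Delta_\nu\chi=\Delta_\nu(\chi r)-\chi(\cdot+\nu)\Delta_\nu r$. So $\|\Delta_\nu(\chi H)\|=O(\eps)$ uniformly for $|\nu|\le1$, that is, $\|\min(|t|,1)k\|=O(\eps)$. With~\eqref{eq:short} and~\eqref{eq:shorter}, the Cauchy--Schwarz inequality gives
\[
\int\min(|t|^3,1)\big(|kh|+p\big)\,dt=o(\eps^2).
\]
Put $S=\cF(\operatorname{Re}k\overline h)$. By Taylor's formula on $|t|\le1$, there are polynomials of degree at most two, depending on the channel, which agree with $S$ and with $\hat p$ up to $o(\eps^2)$ at each fixed $\xi$.

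On the other hand, \eqref{eq:C} gives $\mu(\xi)S(\xi)=\int\chi\,(\Lambda*\psi)$ with $\psi=\frac12(T_{\xi/2}+T_{-\xi/2})C_\xi$. This function is even, has integral $\hat B(\xi)$, and has second moment
\[
Q(\xi)=\int\Big(\nu^2+\frac{\xi^2}4\Big)C_\xi(\nu)\,d\nu=\frac{\cF(g'^{\,2})(\xi)}{4\pi^2}+\frac{\xi^2}2\hat B(\xi).
\]
Apply~\eqref{eq:energy} and~\eqref{eq:Equad}, and multiply by $\hat p(\xi)=1+O(\eps)$. The result is
\[
\vartheta\,Q(\xi)=\hat B(\xi)\big(\langle\chi\rangle\hat p(\xi)-S(\xi)\big)+o(\eps^2).
\]
Suppose that $\vartheta$ is not $o(\eps^2)$ for some admissible $\chi$. Dividing by $\vartheta$ along a subsequence exhibits $Q$ as a pointwise limit of elements of the span of $\hat B,\xi\hat B,\xi^2\hat B$. This space is finite-dimensional, so it contains $Q$. Fourier inversion and taking real parts give~\eqref{eq:ode}.

\medskip\noindent\emph{Step 7: such a $\chi$ exists.}
Assume instead that $\vartheta=o(\eps^2)$ for every admissible $\chi$. By~\eqref{eq:Equad}, \eqref{eq:local} then always applies. Since $|Z|=|\Delta_\tau H|$, combining it with~\eqref{eq:ReZ} and~\eqref{eq:smooth} for $\tau=\xi=\xi_0$ gives
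\begin{equation}\label{eq:equi}
\int\chi\,r'^2\le C\eps^2\langle\chi\rangle+o(\eps^2),
\end{equation}
with $C$ independent of $\chi$. Fix $\delta,\eta\in(0,1)$ and let
\[
\tilde r(\omega)=\sup_y r(y)e^{-\delta\eps|\omega-y|},\qquad s=r/\tilde r\in[0,1].
\]
Then $|(\log\tilde r)'|\le\delta\eps$. Bounding $\tilde r(\omega)^2$ by $\int|\partial_y(r(y)^2e^{-2\delta\eps|\omega-y|})|\,dy$ shows that $\|\tilde r\|^2\le2+2/\delta$. Where $s>0$ we have $rs'/s=r'-r(\log\tilde r)'$. Hence both
\[
\chi_1=\frac{\log\max(s/\eta,1)}{\log(1/\eta)}\qquad\text{and}\qquad\chi_2=\min\big(1,(2-s/\eta)_+\big)
\]
are admissible. For $\chi_1$, the assumption $\vartheta=o(\eps^2)$ gives $\int_{s>\eta}r'^2\le\delta\eps^2+o(\eps^2)$. For $\chi_2$ we have $\langle\chi_2\rangle\le4\eta^2\|\tilde r\|^2+o(1)$, so~\eqref{eq:equi} gives $\int_{s\le\eta}r'^2\le16C\eta^2\delta^{-1}\eps^2+o(\eps^2)$. Choosing first $\delta$ and then $\eta$ small contradicts~\eqref{eq:lower}.
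\end{proof}

\subsection{Identification of the windows and filters}
\emph{Solutions of~\eqref{eq:ode}.}
By Lemma~\ref{lem:reg}, $\phi=g'/g$ is continuous. It is not constant, since $g\in L^2$. If $c_2=0$, then $\phi^2=c_0+2c_1\phi$ would make it constant. So $c_2\ne0$, $B$ is $C^2$, and~\eqref{eq:ode} is the Riccati equation
\[
\phi'=F(\phi),\qquad F(y)=\frac{(1-4c_2)y^2-2c_1y-c_0}{2c_2}.
\]
A nonconstant solution of an autonomous scalar equation is strictly monotone. Since $g\in L^2$, $\phi$ decreases and changes sign. If $F$ has degree zero, $g$ is a Gaussian. If $F$ has degree one, $g$ is a Gumbel function. If $F$ has degree two, the global solution $\phi$ runs between two real roots. Then $F(y)=(y-c)^2/\ell-\ell k^2$ with $\ell,k>0$, and
\begin{equation}\label{eq:cosh}
g(t)\propto e^{ct}\cosh^{-\ell}k(t-t_0),\qquad|c|<\ell k .
\end{equation}
In all cases the coefficient of $y^2$ in $F$ is nonnegative, so $c_2>0$. Conversely, each of these windows satisfies~\eqref{eq:ode} with some $c_2>0$.

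\medskip\noindent\emph{Their filters.}
Let $g$ be one of these windows, and consider any exact channel in which $\Lambda$ has finite variance. Shift $\Lambda$ to mean zero and put $\sigma^2=4\pi^2\int\omega^2\Lambda>0$. Integrating~\eqref{eq:C} against $\omega$ and against $\omega^2-\xi^2/4$ gives
\[
\varpi*\operatorname{Im}(h'\overline h)=0,\qquad\varpi*|h'|^2=g'^{\,2}+\sigma^2B .
\]
Since $\hat B=\mu\hat p$ is real analytic, $\mu$ has only isolated zeros. We may therefore cancel $\varpi$ and obtain
\[
\operatorname{Im}(h'\overline h)=0,\qquad|h'|^2=(c_0+\sigma^2)p+c_1p'+c_2p'' .
\]
On each component of $\{p>0\}$ the phase of $h$ is constant, and $\phi_h=p'/(2p)$ solves
\[
\phi_h'=F(\phi_h)-\sigma^2/(2c_2).
\]
In particular $\phi_h'\ge-C(1+|\phi_h|)$. By Gronwall's inequality, $\phi_h$ would stay bounded below at a finite right endpoint of the component, and bounded above at a finite left endpoint. So $p$ could not vanish there, and $p>0$ on $\R$.

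Thus $h$ is of the same type as $g$, with $F$ lowered by a positive constant. Up to translation, this gives the Gaussian and Gumbel filters of Table~\ref{tab}. In case~\eqref{eq:cosh} it gives the same $c$ and $\ell$ and a larger $k$. In every case $g$ and $h$ determine $\Lambda$ and $\varpi$ through~\eqref{eq:A}, because $A_g(x,0)>0$ and $\hat p$ is real analytic.

\medskip\noindent\emph{The exponent in~\eqref{eq:cosh} is $\ell=1$.}
After an affine substitution and a shift, $g\propto e^{ct}\cosh^{-\ell}t$ and $h\propto e^{ct}\cosh^{-\ell}\kappa t$ with $\kappa>1$. Put $Y_x(t)=(\cosh^2t+\sinh^2\frac x2)^{-\ell}$. Evaluating~\eqref{eq:K} at $(t+\frac x2,t-\frac x2)$ and dividing by $e^{2ct}$ gives
\[
\lambda(x)Y_x=\varpi_0*Y_{\kappa x}(\kappa\,\cdot),\qquad\varpi_0(u)\propto e^{-2cu}\varpi(u).
\]
By Tonelli's theorem, $\varpi_0$ has finite mass and variance. Let $v(x)$ be the variance of $Y_x$, normalized to mass one. Variances add under convolution, so $v(x)-v(0)=\kappa^{-2}(v(\kappa x)-v(0))$. The quotient $(v(x)-v(0))/x^2$ is therefore invariant under $x\mapsto\kappa x$, and its limits at $0$ and at $\infty$ must agree.

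As $x\to\infty$, the function $\sinh^{2\ell}(\frac x2)Y_x(xy)$ tends to $\mathbf 1_{|y|<1/2}$ almost everywhere, with an exponentially decaying majorant. So the limit at $\infty$ is $1/12$. As $x\to0$, the identity $Y_0''=4\ell^2Y_0-2\ell(2\ell+1)Y_0\sech^2$ gives
\[
Y_x=\Big(1-\frac{\ell^2x^2}{4\ell+2}\Big)Y_0+\frac{x^2}{8(2\ell+1)}Y_0''+O(x^4)Y_0 .
\]
So the limit at $0$ is $1/(8\ell+4)$. Hence $\ell=1$. This proves (a)$\Rightarrow$(c) and the completeness of Table~\ref{tab}. \qed

\end{document}
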